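# Distribution-free tests for high dimensional means with bounded deficiency at the Gaussian model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sharp optimality results for high dimensional mean tests assume a known Gaussian null distribution, whereas sign changes and permutations control the size without such knowledge. This paper studies how many observations that protection costs when power is evaluated under a Gaussian model with a given covariance matrix. For $\alpha\le 1/2$, the whole power function of any size-$\alpha$ test based on $n$ Gaussian observations is reproduced exactly by a test that uses $n+\lceil C\log(e/\alpha)\rceil$ observations and has size $\alpha$ for all independent, centrally symmetric data. The constant $C$ is absolute, the dimension is unrestricted, and the logarithmic order is optimal. For a fixed target power, $\alpha\le0.05$ and $n\to\infty$, the worst deficiency over all dimensions, tests and alternatives lies between $z_{\alpha/2}^2/2$ and $z_{\alpha/2}^2/2+\log 2$. For all sufficiently small $\alpha$ it equals $z_{\alpha/2}^2/2$, the value for the univariate two-sided $t$-test. Parallel results hold for two-sample permutation tests. Consequently, exact size control under symmetry adds no asymptotic minimax absolute deficiency in dense, moderately sparse or highly sparse Gaussian detection, however slowly $n$ grows with the dimension.

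*Keywords:* Deficiency, Gaussian isoperimetry, high dimensionality, minimax optimality, permutation test.

## 1 Introduction

The power of high dimensional mean tests is now understood with great precision under independent Gaussian noise. The detection boundary of Ingster (1997) and Donoho and Jin (2004) gives the leading order of the smallest detectable signal. Qiu et al. (2026) refined it by introducing the minimax relative deficiency (MRD) and the minimax absolute deficiency (MAD), which separate tests with the same boundary.

In applications, however, the null distribution is rarely known. To cover dependent non-Gaussian data, Qiu et al. (2026) imposed moment and mixing conditions and truncated their statistic. The resulting size control is asymptotic, and the relative deficiency is only shown to be bounded on part of the sparse regime. This raises the question of how much Gaussian power has to be given up for a size that can be trusted.

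For univariate data the answer is classical. Hodges and Lehmann (1970) defined deficiency as the number of additional observations needed for equal power. They showed that not knowing the variance costs the one-sided $t$-test $z_\alpha^2/2$ observations asymptotically, where $z_\alpha$ is the upper $\alpha$ quantile of $N(0,1)$. The two-sided counterpart is $z_{\alpha/2}^2/2$. Lehmann and Stein (1949) identified the most powerful randomization tests, and Hoeffding (1952) established their first order efficiency in standard problems. Albers et al. (1976) and Bickel and van Zwet (1978) computed deficiencies of univariate distribution-free tests by Edgeworth expansions.

High dimensional results are coarser and tied to particular classes of statistics. Kim et al. (2022), Dobriban (2022) and Guo and Toulis (2023) showed that randomization tests attain minimax separation rates in several problems, which leaves a constant factor in the sample size undetermined. Arlot et al. (2010) and Zinovev (2026) studied the width of confidence regions built from sign changes. Koning (2023) showed that leakage of the signal into the randomization distribution can substantially reduce power in high dimensional multiple testing. One might therefore expect the deficiency of a global test to grow with the dimension as well.

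In this paper, we show that it does not. Throughout, power is evaluated under Gaussian data with a given covariance matrix. The size must be exact under a nonparametric null hypothesis, such as central symmetry for one sample or exchangeability for two samples.

The first result is exact and holds in finite samples. For $\alpha\le1/2$, every Gaussian power function of size $\alpha$ is also the power function of a distribution-free test whose effective sample size is larger by $C\log(e/\alpha)$. No condition is placed on the dimension, the test or the alternative. The matching test is obtained by an existence argument. For weighted average power, an ordinary randomization test suffices.

The second result concerns the constant, for a fixed target power and large samples (of comparable sizes, if there are two). For sufficiently small $\alpha$, no testing problem in any dimension has a larger deficiency than Student's two-sided problem. For every $\alpha\le0.05$, the excess over Student's value is at most $\log 2$. In particular, three additional observations suffice asymptotically at the 5% level.

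The proofs rest on two inequalities that appear to be new. One compares randomization with Gaussian noise for arbitrary sets. The other bounds the second moments of a convex set by its Gaussian surface area.

Section 2 sets out the framework. Section 3 presents the exact matching of power functions, and Section 4 evaluates the worst-case deficiency. Section 5 draws the consequences for the MRD and MAD, and Section 6 discusses the scope of the results. The proofs are in the appended supplementary material (SM).

## 2 General randomization hypotheses

We treat the one-sample, two-sample and regression problems together in the canonical form
$$X=e\theta^{\mathrm T}+\Xi. \tag{1}$$
Here $e\in\mathbb R^N$ is a known unit vector, $\theta\in\mathbb R^p$, and $\Xi$ is an $N\times p$ matrix of independent standard Gaussian entries. A given positive definite row covariance $\Sigma_0$ is reduced to this case by multiplying the data on the right by $\Sigma_0^{-1/2}$.

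The statistic $Y=X^{\mathrm T}e\sim N(\theta,I_p)$ is sufficient. Let $\Psi_\alpha$ be the class of tests $\psi(Y)\in[0,1]$ with $\mathbb E_0\psi\le\alpha$. We call these Gaussian tests.

Let $\mathcal G$ be a compact group of $N\times N$ orthogonal matrices, and let $g$ be uniform on $\mathcal G$. The class $\widetilde\Psi_\alpha$ of *distribution-free tests* consists of all $\tilde\psi(X)\in[0,1]$ with
$$\mathbb E_g\,\tilde\psi(gx)=\alpha\quad\text{for every }x\in\mathbb R^{N\times p}. \tag{2}$$
Such a test has size exactly $\alpha$ whenever the law of $X$ is $\mathcal G$-invariant. This requires no moments, allows arbitrary dependence among the $p$ variables, and remains true if $\Sigma_0$ is misspecified.

**Condition 1.** For some $\nu>0$, the random unit vector $a=g^{\mathrm T}e$ satisfies
$$\mathbb Ea=0,\qquad \mathbb Eaa^{\mathrm T}=I_N/N,\qquad \mathbb E\exp(v^{\mathrm T}a)\le\exp\{|v|^2/(2\nu)\}\quad\text{for all }v\in\mathbb R^N.$$

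**Example 1** (One-sample mean hypotheses). Let the rows of $X$ be $N$ observations with mean $\mu$, so that $\theta=\sqrt N\mu$, and let $\mathcal G$ change the signs of the rows. Condition 1 holds with $\nu=N$. The size is exact for independent observations that are centrally symmetric about zero, whether or not they are identically distributed.

**Example 2** (Two-sample mean hypotheses). For samples of sizes $n_1$ and $n_2$, project the pooled data on the orthogonal complement of the constant vector, and let $\mathcal G$ be the permutations acting on that subspace. Then $N=n_1+n_2-1$ and $\theta=\sqrt{n_e}(\mu_1-\mu_2)$, where $n_e=n_1n_2/(n_1+n_2)$ is the effective sample size. The size is exact whenever the pooled sample is exchangeable.

Condition 1 holds with $\nu=2n_e$. The first two requirements follow from symmetry. For the third, separate the positive and negative coordinates of $v$ by the Cauchy–Schwarz inequality. Then apply the negative association of the group labels (Joag-Dev and Proschan, 1983) and Hoeffding's lemma.

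**Example 3** (Multi-response regression). For testing one contrast across $p$ responses, projecting out the nuisance regressors gives (1), with $N-1$ residual degrees of freedom. The full orthogonal group satisfies Condition 1 with $\nu=N$. The size is exact for Gaussian errors with any covariance matrix.

Given a statistic $L(Y)$, let $\tilde\psi_L$ be the usual randomization test. It rejects when $L(Y)$ exceeds the upper $\alpha$ quantile of $L(X^{\mathrm T}a)$ given $X$, and it randomizes at ties so that (2) holds. For a prior $\pi$, write
$$L_\pi(y)=\int\exp(\theta^{\mathrm T}y-|\theta|^2/2)\,d\pi(\theta).$$

We write $\gamma$ for the standard Gaussian measure on $\mathbb R^p$. The univariate density, distribution function and tail are $\varphi$, $\Phi$ and $\bar\Phi$.

## 3 Exact power matching

Multiplying the effective sample size by $\rho^2$ replaces $\theta$ by $\rho\theta$. Hence $\theta\mapsto\mathbb E_{\rho\theta}\psi$ is the power function of a Gaussian test that uses a fraction $\rho^2$ of the data.

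**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that Condition 1 holds, $\alpha\in(0,1/2]$, $\rho\ge0$ and*
$$\rho^2\le1-C\log(e/\alpha)/\nu. \tag{3}$$
*Then the following hold for every $p\ge1$.*

*(a) For every Gaussian test $\psi$ with $\mathbb E_0\psi=\alpha$, there is $\tilde\psi\in\widetilde\Psi_\alpha$ such that*
$$\mathbb E_\theta\tilde\psi=\mathbb E_{\rho\theta}\psi\quad\text{for all }\theta\in\mathbb R^p.$$

*(b) For every prior $\pi$, the randomization test based on $L_\pi$ satisfies*
$$\int\mathbb E_\theta\tilde\psi_{L_\pi}\,d\pi\ \ge\ \sup_{\psi\in\Psi_\alpha}\int\mathbb E_{\rho\theta}\psi\,d\pi.$$

In Example 1 with $\rho^2=n/N$, condition (3) reads
$$N\ge n+C\log(e/\alpha).$$
In Example 2, the effective sample size has to grow by $(C/2)\log(e/\alpha)$. Theorem 2 below shows that the order $\log(1/\alpha)$ cannot be improved, even for $p=1$.

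Part (a) is an identity between power functions. Any guarantee stated in terms of Gaussian power, including minimax constants, adaptation to unknown sparsity and bounds on very small type II errors, therefore transfers to a distribution-free test at this cost. The signals may be dense, sparse, clustered or of low rank.

The main step is an inequality for sets. For a Borel set $B\subset\mathbb R^p$, let
$$G_B=\mathbb P(X^{\mathrm T}a\in B\mid X)$$
be its randomization probability. Let $\Gamma_\rho(\alpha,b)=\mathbb P(Z_1>z_\alpha,Z_2>z_b)$, where $Z_1$ and $Z_2$ are jointly Gaussian and standardized, with correlation $\rho$.

**Proposition 1.** *Under the conditions of Theorem 1, every Borel set $B\subset\mathbb R^p$ satisfies*
$$\mathbb E_0\min(G_B,\alpha)\ge\Gamma_\rho\{\alpha,\gamma(B)\}.$$

The left side is the largest null mass of $B$ that a distribution-free test can reject. By Borell's inequality, the right side bounds the corresponding mass for a Gaussian test applied to a fraction $\rho^2$ of the data. Thus conditioning on the orbit of the data costs no more than discarding $O\{\log(e/\alpha)\}$ observations, for every set at once.

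## 4 Worst-case deficiency

We next consider the constant in the limit studied by Hodges and Lehmann (1970). Fix a sequence of designs satisfying Condition 1, with $N\to\infty$ and $N/\nu$ bounded. This covers Examples 1 and 3, and Example 2 when $n_1\asymp n_2$.

For a target power $\delta\in(\alpha,1)$, call $d>0$ *sufficient* if the following holds for all large $N$. For every $p$ and every $\psi\in\Psi_\alpha$, there is $\tilde\psi\in\widetilde\Psi_\alpha$ such that, with $\rho^2=1-d/N$,
$$\mathbb E_{\rho\theta}\psi\ge\delta\quad\Longrightarrow\quad\mathbb E_\theta\tilde\psi\ge\delta\qquad\text{for all }\theta\in\mathbb R^p. \tag{4}$$
The *worst-case deficiency* $d(\alpha,\delta)$ is the infimum of the sufficient values. In Example 1, (4) says that $N$ observations give power at least $\delta$ wherever the Gaussian test does so with $N-d$. The threshold on $N$ is not allowed to depend on $p$, $\psi$ or $\theta$.

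Define
$$\bar d(\alpha)=2z_{\alpha/2}^2\,\varphi(z_{\alpha/2})^2/\varphi(z_\alpha)^2.$$

**Theorem 2.** *For such a sequence of designs, $\alpha\in(0,0.05]$ and $\delta\in(\alpha,1)$,*
$$z_{\alpha/2}^2/2\ \le\ d(\alpha,\delta)\ \le\ \bar d(\alpha)\ \le\ z_{\alpha/2}^2/2+\log2.$$
*Moreover, there is an absolute constant $\alpha_0>0$ such that $d(\alpha,\delta)=z_{\alpha/2}^2/2$ whenever $\alpha<\alpha_0$.*

Table 1: Bounds on the worst-case deficiency, in observations, rounded outwards.

| $\alpha$ | Lower bound $z_{\alpha/2}^2/2$ | Upper bound $\bar d(\alpha)$ |
|---|---|---|
| 0.05 | 1.92 | 2.47 |
| 0.01 | 3.31 | 3.91 |
| 0.001 | 5.41 | 6.04 |

The theorem has a geometric explanation. For a rejection region $B$ with convex complement, put
$$M_B=\int_B(yy^{\mathrm T}-I_p)\,d\gamma(y).$$
Let $\mathrm{Per}(B)$ be the surface integral of the Gaussian density over $\partial B$. The Frobenius norm $\|M_B\|$ governs the fluctuation of $G_B$, and hence the power lost by randomization. The surface area governs the power gained from one more observation. Their balance is the ratio $\|M_B\|^2/\{2\,\mathrm{Per}(B)^2\}$.

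**Proposition 2.** *Let $B\subset\mathbb R^p$ have a closed convex complement and $\gamma(B)=\alpha>0$.*

*(a) If $z_{\alpha/2}^2\ge1+2\sqrt2$, which holds for $\alpha\le0.0503$, then $\|M_B\|^2\le2\bar d(\alpha)\,\mathrm{Per}(B)^2$ and $\bar d(\alpha)\le z_{\alpha/2}^2/2+\log 2$.*

*(b) There is an absolute constant $\alpha_0>0$ such that $\|M_B\|\le z_{\alpha/2}\,\mathrm{Per}(B)$ if $\alpha<\alpha_0$. Equality holds for $B=\{|y_1|>z_{\alpha/2}\}$.*

The same analysis bounds the loss of power when no observation is added.

**Proposition 3.** *Suppose that Condition 1 holds and $\alpha\in(0,1/2]$. For every $p$ and every $\psi\in\Psi_\alpha$, there is $\tilde\psi\in\widetilde\Psi_\alpha$ with $\mathbb E_\theta\tilde\psi\ge\mathbb E_\theta\psi-C_\alpha/\nu$ for all $\theta$, where $C_\alpha$ depends only on $\alpha$.*

## 5 Minimax power comparison

We now use the measures of Qiu et al. (2026). Let $\mathcal U_p(\beta,h)$ consist of the vectors with at least $p^{1-\beta}$ nonzero coordinates, each of magnitude at least $h$. The least strength of a test is
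$$\mathcal H(\psi;\beta,\delta)=\inf\Big\{h>0:\inf_{\theta\in\mathcal U_p(\beta,h)}\mathbb E_\theta\psi\ge\delta\Big\}.$$
The strength of a class of tests is the infimum over its members. The MRD and MAD of $\psi$ are the ratio and the difference of $\mathcal H^2(\psi;\beta,\delta)$ and $\mathcal H^2(\Psi_\alpha;\beta,\delta)$.

**Corollary 1.** *Suppose that Condition 1 holds and $\alpha\in(0,1/2]$, with power evaluated under (1).*

*(a) If $\nu>C\log(e/\alpha)$, then for all $p$, $\beta\in(0,1)$ and $\delta\in(\alpha,1)$,*
$$1\le\frac{\mathcal H^2(\widetilde\Psi_\alpha;\beta,\delta)}{\mathcal H^2(\Psi_\alpha;\beta,\delta)}\le\Big\{1-\frac{C\log(e/\alpha)}{\nu}\Big\}^{-1}.$$

*(b) Let $\nu,p\to\infty$ at arbitrary relative rates. For fixed $\alpha$, $\delta\in(\alpha,1)$ and $\beta\in(0,1)\setminus\{1/2,3/4\}$,*
$$\mathcal H^2(\widetilde\Psi_\alpha;\beta,\delta)-\mathcal H^2(\Psi_\alpha;\beta,\delta)\to0.$$

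*(c) In the same limit, a single sequence of distribution-free tests, not depending on $\beta$ or $\delta$, has $\mathrm{MRD}\to1$ and $\mathrm{MAD}=O(\log\log p)$ for all such $\beta$ and $\delta$.*

The Gaussian minimax strength function is therefore also the right benchmark for tests with exact nonparametric size, including its constant term in the sparse regimes. Part (c) retains the orders that Qiu et al. (2026) obtained for their $(L_2,L_\infty,\mathrm{HC})$ test under a known null distribution. It needs no growth condition linking the dimension to the sample size.

## 6 Discussion

The results separate two difficulties caused by an unknown distribution. Protecting the size costs a bounded number of observations. Matching the known-covariance power at every covariance matrix simultaneously does not, so some restriction on the covariance at which power is evaluated is necessary.

The following classical regression argument shows this. In Example 1 with $N<p$, let the last $p-1$ columns $W$ be standard Gaussian. Let the first column be $t\mathbf 1+Ww+\varepsilon$, with independent standard Gaussian $\varepsilon$. The Mahalanobis norm of the mean is $|t|$ for every $w$. If $w\sim N(0,s^2I_{p-1})$, the first column given $W$ is $N(t\mathbf 1,I_N+s^2WW^{\mathrm T})$. Its total variation distance from the case $t=0$ vanishes as $s\to\infty$. Hence any test that is valid for all covariances has worst-case power at most $\alpha$, however large $t$ is.

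Three limitations remain. First, the null hypothesis is invariance, which is stronger than a zero mean, and no claim is made about power under non-Gaussian data. Second, only the test in Theorem 1(b) is explicit, and the constants $C$ and $\alpha_0$ are not evaluated. Third, at conventional levels the worst-case deficiency is located only within the intervals of Table 1. We conjecture that it equals the lower endpoint there too. This would follow from extending Proposition 2(b) to those levels.

---

# Supplementary material

## S1 Notation and known results

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. A subscript indicates dependence on a parameter. Expectations over $X$ without a subscript are taken at $\theta=0$, and $Z\sim N(0,1)$.

Put $\sigma=(1-\rho^2)^{1/2}$ and $T_\rho f(y)=\int f(\rho y+\sigma x)\,d\gamma(x)$. The operator $T_\rho$ is self-adjoint on $L^2(\gamma)$, and $\mathbb E_{\rho\theta}\psi=\mathbb E_\theta T_\rho\psi(Y)$. We use the following published results.

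- **(T1)** (Borell, 1985.) If $f_1,f_2:\mathbb R^p\to[0,1]$ have Gaussian means $b_1,b_2$ and $0\le\rho<1$, then $\int f_1T_\rho f_2\,d\gamma\le\Gamma_\rho(b_1,b_2)$.
- **(T2)** (Nelson, 1973.) For $0\le t\le1$, $\int 1_BT_t1_B\,d\gamma\le\gamma(B)^{2/(1+t)}$.
- **(T3)** (Ehrhard, 1983.) For nonempty convex sets $K_0,K_1$, the map $t\mapsto\Phi^{-1}[\gamma\{(1-t)K_0+tK_1\}]$ is concave on $[0,1]$. In particular, $\theta\mapsto\Phi^{-1}\{\mathbb P_\theta(Y\in B)\}$ is convex if $B^c$ is convex.
- **(T4)** (Gaussian isoperimetry; Borell, 1975.) If $B^c$ is convex, then $\mathrm{Per}(B)\ge\mathcal I\{\gamma(B)\}$, where $\mathcal I(v)=\varphi(z_v)$.
- **(T5)** (Birnbaum, 1955; Matthes and Truax, 1967.) For every Gaussian test there is one with a closed convex acceptance region, the same size, and no smaller power at any $\theta$.
- **(T6)** (Yamazato, 1978.) Self-decomposable laws, which include finite convolutions of gamma laws, are unimodal.

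The hazard function $\eta=\varphi/\bar\Phi$ satisfies $0<\eta'<1$ and $\eta(t)>t$. Also,
$$\frac{dz_v}{d\log(1/v)}=\frac1{\eta(z_v)},\qquad \eta(z_v)\ge c\{\log(e/v)\}^{1/2}\quad(0<v\le15/16). \tag{S1}$$

For a Borel set $B$, write $b=\gamma(B)$, $G=G_B$ and $m=\min(\alpha,b)$. Since $\mathbb EG=b$,
$$\Delta(B):=m-\mathbb E\min(G,\alpha)=\begin{cases}\mathbb E(G-\alpha)_+,&b\le\alpha,\\ \mathbb E(\alpha-G)_+,&b\ge\alpha.\end{cases}$$
The cases $b=0$ and $b=1$ are trivial, so we assume $0<b<1$. Finally, put
$$\ell=\log(e/\alpha),\qquad\tau=\ell/\sqrt\nu,\qquad u=|\log(b/\alpha)|.$$

## S2 Concentration of randomization probabilities

The first lemma follows a power of a Brownian martingale, as in the proof of hypercontractivity by Neveu (1976); see also Eldan (2015). Here averaging over $a$ reduces the quadratic variation while leaving the drift intact. A related sampling inequality for random subspaces of a sphere is due to Klartag and Regev (2011).

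**Lemma S1.** *(a) If $b<h<1$ and $0<q\le\nu\log(h/b)/\{4\log^2(e/h)\}$, then $\mathbb EG^{1+q}\le2h^{1+q}$.*

*(b) If $0<h<b$ and $2\le1+q\le\nu\log(b/h)/\{4\log(1/h)\log(2e/\alpha)\}$, then*
$$\mathbb E(\alpha-G)_+\le\frac{\alpha}{1+q}\Big(\frac\alpha h\Big)^q.$$

*Proof.* Realize $X$ as the value at time 1 of a standard matrix Brownian motion $X_t$. Put
$$f_t(a)=\mathbb P(X_1^{\mathrm T}a\in B\mid X_t).$$
For $t<1$ this is a smooth function of $(t,X_t^{\mathrm T}a)$ with values in $(0,1)$. If $D_t(a)\in\mathbb R^p$ is its spatial gradient, then $df_t(a)=D_t(a)^{\mathrm T}dX_t^{\mathrm T}a$.

Choose $s>0$ with $b^s=h$, and define
$$H_t=\mathbb E_af_t^s,\qquad W_t=\mathbb E_a\big(f_t^{s-2}|D_t|^2\big).$$
Then $H_0=h$, and $H_t\to G$ almost surely as $t\to1$. By Itô's formula, $H_t$ has drift $s(s-1)W_t/2$. The Cauchy–Schwarz inequality, applied to each coordinate $j$, gives
$$\frac{d\langle H\rangle_t}{dt}=s^2\sum_{j=1}^p\big|\mathbb E_a(f_t^{s-1}D_{t,j}\,a)\big|^2\le s^2W_t\sup_{|v|=1}\mathbb E_a\{f_t^s(v^{\mathrm T}a)^2\}.$$

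Condition 1 implies $\mathbb E_a\exp\{\nu(v^{\mathrm T}a)^2/4\}\le\sqrt2$ for unit $v$. Apply Jensen's inequality under the weight $f_t^s/H_t$, which is at most $1/H_t$. This bounds the supremum by $4\nu^{-1}H_t\log(e/H_t)$.

Let $S$ be convex on $[0,1]$ with a Lipschitz derivative. The drift of $S(H_t)$ is then at most
$$\frac{sW_t}2\Big\{(s-1)S'(H_t)+\frac{4s}\nu H_tS''(H_t)\log\frac e{H_t}\Big\}. \tag{S2}$$
If the expression in braces is nonpositive, $S(H_t)$ is a bounded supermartingale, and so $\mathbb ES(G)\le S(h)$. Note that
$$|1-s|/s=|\log(h/b)|/\log(1/h).$$

For (a), we have $s<1$. Put $h_0=h/e$ and
$$S(x)=\begin{cases}(1+q)h_0^qx,&x\le h_0,\\ x^{1+q}+qh_0^{1+q},&x\ge h_0.\end{cases}$$
Below $h_0$ we have $S''=0$. Above $h_0$ we have $xS''=qS'$ and
$$\log(1/h)\log(e/x)\le\log(1/h)\log(e^2/h)\le\log^2(e/h).$$
Hence (S2) is nonpositive. The claim follows from $S(x)\ge x^{1+q}$ and $S(h)\le2h^{1+q}$.

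For (b), we have $s>1$. Put $h_0=\alpha q/(1+q)\ge\alpha/2$ and
$$S(x)=\begin{cases}\alpha-x,&x\le h_0,\\ \alpha(1+q)^{-1}(h_0/x)^q,&x\ge h_0.\end{cases}$$
This function is decreasing. Above $h_0$ we have $xS''=(1+q)|S'|$ and $\log(e/x)\le\log(2e/\alpha)$, so (S2) is again nonpositive. The claim follows from
$$(\alpha-x)_+\le S(x)\le\alpha(1+q)^{-1}(\alpha/x)^q.\qquad\square$$

**Lemma S2.** *(a) If $\nu\ge72\ell$ and $u\ge72\tau^2$, then*
$$\Delta(B)\le36\,m\,\frac{\tau^2}u\exp\Big\{-\frac{u\min(u,\ell)}{72\tau^2}\Big\}.$$

*(b) With $\tau_b=\log(e/b)/\sqrt\nu$, we have $\operatorname{Var}G\le Cb^2\tau_b^2\exp(C\tau_b^2)$.*

*Proof.* (a) Suppose that $b<\alpha$. Take $w=\min(u,\ell)/2$, $h=\alpha e^{-w}$ and $q=u/(18\tau^2)$. Since $\log(h/b)\ge u/2$ and $\log(e/h)\le3\ell/2$, Lemma S1(a) applies. The inequality $(x-\alpha)_+\le x^{1+q}\alpha^{-q}/(1+q)$ gives
$$\Delta(B)\le(2/q)\,b\,e^{u-qw}.$$
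The hypotheses imply $\min(u,\ell)\ge72\tau^2$, so $qw\ge2u$. The bound follows.

Suppose that $b>\alpha$. Apply Lemma S1(b) with $h=\alpha e^{u/2}$ and $1+q=u/(16\tau^2)$. This is allowed because $\log(1/h)\le\ell$ and $\log(2e/\alpha)\le2\ell$. Since $q\ge u/(32\tau^2)$,
$$\Delta(B)\le16\alpha(\tau^2/u)\exp\{-u^2/(64\tau^2)\}.$$

(b) Let $w_k$ be the squared norm of the degree-$k$ Hermite component of $1_B$. Let $r=a^{\mathrm T}a'$, where $a'$ is an independent copy of $a$. Then $r$ is centered and sub-Gaussian with variance proxy $1/\nu$, and
$$\operatorname{Var}G=\sum_{k\ge2}w_k\,\mathbb Er^k. \tag{S3}$$
Put $\Lambda=\log(e/b)$. By (T2), $\sum_kw_kt^k\le b^2e^{2t\Lambda}$ for $0\le t\le1$. Use this bound at $t$ if $t\ge1/\Lambda$, and at $1/\Lambda$ otherwise. In both cases,
$$\sum_{k\ge2}w_kt^k\le b^2(t\Lambda)^2e^{2+2t\Lambda}.$$
Now take $t=|r|$ and apply the Cauchy–Schwarz inequality. $\square$

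## S3 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* The function $\Gamma_\rho$ is increasing in $\rho$. It therefore suffices to treat $\sigma^2=K\ell/\nu\le1$, where $K$ is a large absolute constant. Then $\nu\ge K\ell$ and $\sigma\sqrt\ell=\sqrt K\tau$. We must prove
$$\Delta(B)\le R:=m-\Gamma_\rho(\alpha,b).$$

Let $x=\max(z_\alpha,z_b)\ge0$ and $y=\min(z_\alpha,z_b)$. Then
$$R=\int_x^\infty\bar\Phi\{(\rho t-y)/\sigma\}\varphi(t)\,dt.$$
Restrict the integral to $[x,x+\sigma]$, which has Gaussian measure at least $m(1-e^{-\sigma\eta(x)})$. Using (S1) and $\bar\Phi(1+w)\ge ce^{-w^2}$, we obtain
$$R\ge c\,m\min(1,\tau)\exp\{-(x-y)^2/\sigma^2\}. \tag{S4}$$
Let $K_1\ge72$ be a large absolute constant, chosen before $K$. There are three cases.

*Case 1: $b\le15/16$ and $u\ge K_1(\tau+\tau^2)$.* Integrating (S1) gives $(x-y)^2\le Cu\min(u,\ell)/\ell$. Hence (S4) and Lemma S2(a) give
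$$R\ge c\,m\min(1,\tau)\exp\Big\{-\frac{Cu\min(u,\ell)}{K\tau^2}\Big\},\qquad \Delta(B)\le\frac{36}{K_1}m\min(1,\tau)\exp\Big\{-\frac{u\min(u,\ell)}{72\tau^2}\Big\}.$$
Thus $\Delta(B)\le R$ when $K_1$ and $K$ are large.

*Case 2: $u\le K_1(\tau+\tau^2)$.* Since $\tau+\tau^2\le2\ell/\sqrt K$, we have $u\le\ell$ for large $K$, and so $\tau_b\le2\tau$. Put $V=G/b$ and $v=\operatorname{Var}V$. By the Cauchy–Schwarz inequality,
$$1=(\mathbb EV)^2\le\mathbb E\min(V,1)\;\mathbb E\{V\max(V,1)\}\le(1+v+\sqrt v)\,\mathbb E\min(V,1).$$
Lemma S2(b) therefore yields
$$\mathbb E\min(G,\alpha)\ge m\,\mathbb E\min(V,1)\ge m\,e^{-C(\tau+\tau^2)}. \tag{S5}$$

Next, since $(1-\rho)/\sigma\ge\sigma/2$,
$$\Gamma_\rho(\alpha,\alpha)=2\mathbb P(Z_2>Z_1>z_\alpha)\le\int_{z_\alpha}^\infty2\bar\Phi(\sigma t/2)\varphi(t)\,dt\le\alpha e^{-c(\sigma\sqrt\ell+\sigma^2\ell)}.$$
For $z_\alpha\ge1$, the last step uses $2\bar\Phi(w)\le e^{-c(w+w^2)}$ for $w\ge0$ and $z_\alpha\ge c\sqrt\ell$. For $0\le z_\alpha<1$, we have $\ell\le3$, and the range $t\ge1$ shows that the integral is at most $\alpha(1-c\sigma)$.

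The function $\Gamma_\rho(\alpha,\cdot)$ is increasing, concave and zero at the origin. Consequently,
$$\Gamma_\rho(\alpha,b)\le\frac{me^u}\alpha\,\Gamma_\rho(\alpha,\alpha)\le m\exp\{(K_1-c\sqrt K)(\tau+\tau^2)\}.$$
For large $K$, this is at most the lower bound in (S5).

*Case 3: $b>15/16$.* Put $b'=1-b$. Apply Lemma S1(a) to $B^c$, with $h=1/4$ and the largest permitted $q$. Markov's inequality gives
$$\Delta(B)\le\alpha\,\mathbb P(1-G>1/2)\le\alpha2^{-q}\le\alpha(b')^{c\nu}.$$
Also $(x-y)^2\le C\{\ell+\log(1/b')\}$, so (S4) gives $R\ge c\alpha\nu^{-1/2}(b')^{C\nu/K}$. Since $\nu\ge K$ and $b'<1/16$, we have $\Delta(B)\le R$ for large $K$. $\square$

*Proof of Theorem 1.* Let $L\ge0$ be $\gamma$-integrable, and put $B_s=\{L>s\}$. On each orbit, $\tilde\psi_L$ rejects the largest values of $L$. The orbit average of $\tilde\psi_L1_{B_s}(Y)$ is therefore $\min(G_{B_s},\alpha)$, and no test satisfying (2) has a larger one. Since the null law is invariant,
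$$\sup_{\tilde\psi\in\widetilde\Psi_\alpha}\mathbb E\{\tilde\psi L(Y)\}=\mathbb E\{\tilde\psi_LL(Y)\}=\int_0^\infty\mathbb E\min(G_{B_s},\alpha)\,ds. \tag{S6}$$
The first equality is the theorem of Lehmann and Stein (1949). By Proposition 1 and (T1), every $\psi\in\Psi_\alpha$ satisfies
$$\mathbb E\{\tilde\psi_LL(Y)\}\ge\int_0^\infty\Gamma_\rho\{\alpha,\gamma(B_s)\}\,ds\ge\int L\,T_\rho\psi\,d\gamma. \tag{S7}$$
Taking $L=L_\pi$ proves (b).

For (a), we use a separation argument of the type in Strassen (1965). A test that satisfies (2) almost everywhere can be set equal to $\alpha$ on the exceptional invariant null set. Hence $\widetilde\Psi_\alpha$ is a closed, bounded and convex subset of $L^2(\mathbb P_0)$, and so it is weakly compact. Its image
$$\mathcal C=\{\mathbb E(\tilde\psi\mid Y):\tilde\psi\in\widetilde\Psi_\alpha\}$$
is convex and weakly compact in $L^2(\gamma)$.

Suppose that $T_\rho\psi\notin\mathcal C$. Then some $L\in L^2(\gamma)$ satisfies
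$$\int L\,T_\rho\psi\,d\gamma>\sup_{f\in\mathcal C}\int Lf\,d\gamma.$$
Both sides are continuous in $L$ for the $L^1$ norm, so we may take $L$ bounded. Since $T_\rho\psi$ and all members of $\mathcal C$ have mean $\alpha$, we may add a constant to make $L\ge0$. This contradicts (S7).

Thus $T_\rho\psi=\mathbb E(\tilde\psi\mid Y)$ for some $\tilde\psi\in\widetilde\Psi_\alpha$. Part (a) follows from the sufficiency of $Y$. $\square$

## S4 Proof of Proposition 2

Write $z=z_{\alpha/2}$, $t=z^2-1$, $M=M_B$ and
$$M^*=\mathbb E\{(Z^2-1)1(|Z|>z)\}=2z\varphi(z).$$
We may assume $M\ne0$.

*Step 1: $M$ is positive semidefinite.* By (T3), $\mathbb P_\theta(Y\in B)=\Phi\{F(\theta)\}$, where $F$ is convex and $F(0)=-z_\alpha\le0$. Taking the Hessian at zero gives
$$M=\varphi(z_\alpha)\{\nabla^2F(0)+z_\alpha\nabla F(0)\nabla F(0)^{\mathrm T}\}\succeq0.$$
After a rotation, $M=\|M\|\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, with $\lambda_1\ge\dots\ge\lambda_p\ge0$ and $\sum\lambda_i^2=1$. Put $Q=\sum\lambda_i(Y_i^2-1)$. Then
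$$\|M\|=\mathbb E\{Q1_B(Y)\}\le\alpha t+J(\lambda),\qquad J(\lambda)=\mathbb E(Q-t)_+.$$

*Step 2: $\|M\|\le M^*$.* We adapt the weight transfer method of Székely and Bakirov (2003). Let $V$ and $V'$ be $\chi^2_2$ variables, independent of each other and of all other variables. For any variable $W$ and any $\lambda>0$, direct integration gives
$$\mathbb P(W+\lambda V>t)-\mathbb P(W>t)=2\lambda\,\omega(t), \tag{S8}$$
where $\omega$ is the density of $W+\lambda V$. This holds for every real $t$.

For positive weights, let $\omega_i$ and $\omega_{ij}$ be the densities of $Q+\lambda_iV$ and $Q+\lambda_iV+\lambda_jV'$. The size-biased $\chi_1^2$ law is $\chi_3^2$, so
$$\partial J/\partial\lambda_i=\mathbb P(Q+\lambda_iV>t)-\mathbb P(Q>t).$$
By (S8), $\partial J/\partial(\lambda_i^2)=\omega_i(t)$. Differentiating (S8) in $t$ gives $\omega_i=\omega_{ij}+2\lambda_j\omega_{ij}'$. Therefore
$$\frac{\partial J}{\partial(\lambda_1^2)}-\frac{\partial J}{\partial(\lambda_j^2)}=-2(\lambda_1-\lambda_j)\,\omega_{1j}'(t). \tag{S9}$$

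The density $\omega_{1j}$ is a translate of a convolution $\omega$ of gamma densities, so it is unimodal by (T6). Its mode does not exceed its mean. Indeed, differentiating the Laplace transform gives $x\omega(x)=(k*\omega)(x)$, where $k\ge0$ is a sum of exponentials whose integral is the mean of $\omega$. Evaluating this identity at a maximizer of $\omega$ proves the assertion.

The mean of $\omega_{1j}$ is $2(\lambda_1+\lambda_j)\le2\sqrt2\le t$. Hence (S9) is nonnegative, and transferring $\lambda_j^2$ to $\lambda_1^2$ does not decrease $J$. Repeating this for every $j$ gives
$$\|M\|\le\alpha t+\mathbb E(Z^2-z^2)_+=M^*.$$

*Step 3: proof of (a).* By (T4), $\mathrm{Per}(B)\ge\varphi(z_\alpha)=\alpha\eta(z_\alpha)$. Also $M^*=\alpha z\eta(z)$. Thus
$$\|M\|^2/\mathrm{Per}(B)^2\le z^2\eta(z)^2/\eta(z_\alpha)^2=2\bar d(\alpha).$$
Since $\eta'<1$,
$$\eta(z)^2-\eta(z_\alpha)^2\le2\int_{z_\alpha}^z\eta(x)\,dx=2\log2.$$
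The law of $Z$ given $Z>z_\alpha$ has a decreasing density, so its mean $\eta(z_\alpha)$ is at least its median $z$. This gives $2\bar d(\alpha)\le z^2+2\log2$. It also shows that $\mathrm{Per}(B)\ge\alpha z$.

*Step 4: a stable inequality in one direction.* From now on, $z$ is sufficiently large. We claim that
$$z\,\mathrm{Per}(B)-M_{11}\ge(M^*-M_{11})/20. \tag{S10}$$

Let $f(x)=\mathbb P(Y\in B\mid Y_1=x)$, $f_0(x)=1(|x|>z)$ and $U(x)=\max\{-z,\min(2x,z)\}$. Write $(n_1,n_\perp)$ for the outer unit normal of $B^c$. On the boundary,
$$z\ge U(y_1)n_1+\{z^2-U(y_1)^2\}^{1/2}|n_\perp|.$$
Integrate this against the Gaussian surface measure. Apply the divergence theorem to the first term. To the second, apply the coarea formula and then (T4) in each section $\{y_1=x\}$. The result is
$$z\,\mathrm{Per}(B)\ge\int\big\{(xU-U')f+(z^2-U^2)^{1/2}\mathcal I(f)\big\}\varphi\,dx.$$

Put $A(x)=xU-U'-x^2$. Then $A(x)=x^2-2$ for $|x|<z/2$, and $A(x)=|x|(z-|x|)$ for $|x|>z/2$. We have $\int Af_0\varphi\,dx=-\alpha$ and $M_{11}=\int x^2f\varphi\,dx-\alpha$. Hence
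$$z\,\mathrm{Per}(B)-M_{11}\ge\int\big\{A(f-f_0)+(z^2-U^2)^{1/2}\mathcal I(f)\big\}\varphi\,dx.$$

We show that the expression in braces is at least $(z^2-x^2)(f-f_0)/20$, which is itself nonnegative.

- For $|x|>z/2$, we have $A=(z^2-x^2)|x|/(z+|x|)$, and $|x|/(z+|x|)\ge1/3$.
- For $z/4<|x|<z/2$, we have $A\ge z^2/16-2\ge z^2/20$.
- For $|x|\le z/4$, use that $1-f$ is log-concave. On at least one of the two half-lines ending at $x$, the function $f$ is no smaller than $f(x)$. Hence $f(x)\le\alpha/\bar\Phi(z/4)\le\bar\Phi(z/2)$, and so $\mathcal I(f)\ge zf/2$. The expression is at least $(\sqrt3z^2/4-2)f\ge z^2f/20$.

Since $\int(z^2-x^2)(f-f_0)\varphi\,dx=M^*-M_{11}$, this proves (S10).

*Step 5: the remaining directions.* Put $M_\perp=(\|M\|^2-M_{11}^2)^{1/2}$. If $M_\perp=0$, then (b) follows from (S10) and Step 2. Otherwise, let
$$Q'=(1-\lambda_1^2)^{-1/2}\sum_{i\ge2}\lambda_i(Y_i^2-1),\qquad J_0(s)=\mathbb E(Z^2-z^2+s)_+.$$
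Then $M_\perp=\mathbb E\{Q'1_B(Y)\}$. We also have
$$J_0(s)\le J_0(0)+\alpha s+C\alpha s^2e^{|s|}.$$
For $s\le z^2/2$, this holds because $J_0'(0)=\alpha$ and $J_0''(s)$, the $\chi_1^2$ density at $z^2-s$, is at most $C\alpha e^{|s|}$. For $s>z^2/2$, it follows from $J_0(s)-J_0(0)\le s$ and $\alpha e^{z^2/2}\ge c/z$.

The variable $Q'$ is centered and independent of $Y_1$, and $\mathbb E(Q'^2e^{|Q'|/4})\le C$. For $0\le\epsilon\le1/4$, it follows that
$$M_{11}+\epsilon M_\perp\le\alpha t+\mathbb EJ_0(\epsilon Q')\le M^*+C\alpha\epsilon^2.$$
Optimizing over $\epsilon$ gives
$$M^*-M_{11}\ge c\min(M_\perp^2/\alpha,\,M_\perp). \tag{S11}$$

Suppose now that $\|M\|>z\,\mathrm{Per}(B)$, so that $\|M\|>\alpha z^2$. For $0<s<1/(2\lambda_1)$, Jensen's inequality conditional on $B$ and the chi-square moment generating function give
$$s\|M\|/\alpha\le\log(1/\alpha)+\log\mathbb Ee^{sQ}\le\log(1/\alpha)+s^2/(1-2\lambda_1s).$$
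Optimizing over $s$ yields
$$z^2<2\lambda_1\log(1/\alpha)+2\{\log(1/\alpha)\}^{1/2}.$$
Since $z^2\sim2\log(1/\alpha)$, we have $\lambda_1\to1$ as $\alpha\to0$, uniformly in $B$ and $p$. Hence, for all sufficiently small $\alpha$, (S11) gives
$$\|M\|-M_{11}\le\frac{M_\perp^2}{\|M\|}\le\min\Big\{\frac{M_\perp^2}{\alpha z^2},\,(1-\lambda_1^2)^{1/2}M_\perp\Big\}\le\frac{M^*-M_{11}}{20}.$$
Together with (S10), this contradicts $\|M\|>z\,\mathrm{Per}(B)$.

Finally, the set $B=\{|y_1|>z\}$ has $\|M\|=2z\varphi(z)$ and $\mathrm{Per}(B)=2\varphi(z)$. $\square$

## S5 Proofs of Proposition 3 and Theorem 2

Define
$$R_\rho(B)=m-\sup_{\psi\in\Psi_\alpha}\int\psi\,T_\rho1_B\,d\gamma\ \ge0.$$
Let $\pi$ be a finitely supported prior. The point mass at zero is trivial and is excluded. Put $L=L_\pi$, $B_s=\{L>s\}$ and $b_s=\gamma(B_s)$. By (S6), every $\psi\in\Psi_\alpha$ satisfies
$$\int(\mathbb E_{\rho\theta}\psi-\mathbb E_\theta\tilde\psi_L)\,d\pi\le\int_0^\infty\{\Delta(B_s)-R_\rho(B_s)\}\,ds. \tag{S12}$$

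The set $\widetilde\Psi_\alpha$ is convex and weakly compact, and the power at each $\theta$ is a weakly continuous linear functional on it. The minimax theorem (Sion, 1958) therefore applies. If the right side of (S12) is at most $\epsilon\ge0$ for all such $\pi$, then for each $\psi$ there is $\tilde\psi\in\widetilde\Psi_\alpha$ with
$$\mathbb E_\theta\tilde\psi\ge\mathbb E_{\rho\theta}\psi-\epsilon\quad\text{for all }\theta. \tag{S13}$$

The function $L$ is convex, analytic and nonconstant, with $\int L\,d\gamma=1$. By (T3), $s\mapsto z_{b_s}$ is a concave increasing bijection from $(\inf L,\infty)$ onto $\mathbb R$. Its inverse $k$ is convex and nonnegative, and $k(t)\le1/\bar\Phi(t)$ by Markov's inequality. Hence $k'(t)\le k(t+1)\le1/\bar\Phi(t+1)$, which gives
$$ds\le C_\alpha|db_s|\quad\text{where }|\log(b_s/\alpha)|\le1/4. \tag{S14}$$

Let $\nu$ be large. Outside the range in (S14), Lemma S2(a) gives $\Delta(B_s)\le b_se^{-c_\alpha\nu}$, and $\int b_s\,ds=1$. Inside that range, Lemma S2 gives
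$$\Delta(B_s)\le C_\alpha\nu^{-1/2}\exp\{-c_\alpha\nu(b_s-\alpha)^2\},$$
where part (b) is used when $|b_s-\alpha|\le\nu^{-1/2}$. Thus, for every $A\ge0$,
$$\int_{\{s:|b_s-\alpha|\ge A/\sqrt\nu\}}\Delta(B_s)\,ds\le C_\alpha\nu^{-1}e^{-c_\alpha A^2}+e^{-c_\alpha\nu}. \tag{S15}$$

*Proof of Proposition 3.* Take $\rho=1$ in (S12) and $A=0$ in (S15), and apply (S13). For bounded $\nu$, enlarge $C_\alpha$. $\square$

For the rest of this section, $N/\nu$ is bounded and $\alpha\le0.05$. Condition 1 also implies $\nu\le N$. Let $d_1=z_{\alpha/2}^2/2$ if $\alpha<\alpha_0$, and $d_1=\bar d(\alpha)$ otherwise. Put
$$\omega=\|M_B\|/\sqrt{2N},\qquad \Delta^*(B)=\mathbb E(\omega Z-|b-\alpha|)_+.$$

**Lemma S3.** *Fix $A>0$. The following hold as $N\to\infty$, uniformly over $p$ and over sets $B$ with $|b-\alpha|\le A/\sqrt N$.*

*(a) $\Delta(B)=\Delta^*(B)+o(N^{-1/2})$.*

*(b) If $B^c$ is convex and $\rho^2=1-d_1/N$, then $R_\rho(B)\ge\Delta^*(B)-o(N^{-1/2})$.*

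*Proof.* (a) The degree-two Hermite component of $1_B$ is
$$f_2(y)=(y^{\mathrm T}M_By-\operatorname{tr}M_B)/2.$$
Its variance is $w_2=\|M_B\|^2/2\le1$, and $\int|f_2|^3d\gamma\le Cw_2^{3/2}$.

By Condition 1, the degree-one component averages to zero over $a$, and
$$\mathbb E_af_2(X^{\mathrm T}a)=N^{-1}\sum_{i=1}^Nf_2(X_i),$$
where the $X_i$ are the rows of $X$. As in (S3), the higher components contribute a variance of at most $\mathbb E|r|^3=O(N^{-3/2})$. The $L^1$ Berry–Esseen bound for independent sums now shows that $\sqrt N(G-b)$ is within $O(N^{-1/4})$ of $N(0,w_2)$ in Wasserstein distance. This proves (a).

(b) The use of level sets of $T_\rho1_B$ follows an idea of Neeman (2014). Put $f=T_\rho1_B$, $F=\Phi^{-1}(f)$ and $E_x=\{F>x\}$. The function $F$ is analytic and nonconstant, and it is convex by (T3). The Neyman–Pearson lemma for a Gaussian shift gives $|\nabla F|\le1/\sigma$.

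The supremum in $R_\rho(B)$ is attained by the indicator of $E_{x_0}$, where $\gamma(E_{x_0})=\alpha$. Define
$$P_-=\int_{\{F\le x_0\}}f\,d\gamma,\qquad P_+=\int_{\{F>x_0\}}(1-f)\,d\gamma.$$
Then
$$P_+-P_-=\alpha-b,\qquad R_\rho(B)=\min(P_-,P_+). \tag{S16}$$

Fix $\epsilon>0$. We prove the bound up to an error $\epsilon N^{-1/2}+o(N^{-1/2})$. Since $\Delta^*(B)\le\omega\le N^{-1/2}$, we may assume that $\omega\ge\epsilon N^{-1/2}$ and $R_\rho(B)\le N^{-1/2}$. Then
$$\int\min(f,1-f)\,d\gamma\le P_-+P_+=O(N^{-1/2}).$$

Fix $T>A/\epsilon$. For $|x|\le T$, we have $|1_{E_x}-f|\le\min(f,1-f)/\bar\Phi(T)$. Hence $1_{E_x}-f\to0$ in $L^2(\gamma)$, uniformly for such $x$. It follows that $\gamma(E_x)\to\alpha$ and, by Bessel's inequality, that $\|M_{E_x}-\rho^2M_B\|\to0$. Proposition 2 applies to $E_x$ and gives
$$\sigma\,\mathrm{Per}(E_x)\ge\omega-o(N^{-1/2})\quad\text{uniformly for }|x|\le T.$$

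By the coarea formula and $|\nabla F|\le1/\sigma$, the law of $F$ under $\gamma$ dominates the measure $\sigma\,\mathrm{Per}(E_x)\,dx$. Put $x_*=(b-\alpha)/\omega$, so that $|x_*|\le A/\epsilon$. According to whether $x_0\ge x_*$ or $x_0\le x_*$, we obtain
$$P_-\ge\omega\int_{-T}^{x_*}\Phi(x)\,dx-o(N^{-1/2})\qquad\text{or}\qquad P_+\ge\omega\int_{x_*}^T\bar\Phi(x)\,dx-o(N^{-1/2}).$$

For $T$ large, the two main terms are within $\epsilon N^{-1/2}$ of $\mathbb E(\omega Z+b-\alpha)_+$ and $\mathbb E(\omega Z+\alpha-b)_+$, respectively. The second expectation exceeds the first by $\alpha-b$. By (S16), a lower bound for either $P_-$ or $P_+$ in terms of its expectation therefore implies the corresponding bound for the other. The smaller expectation is $\Delta^*(B)$, which proves (b). $\square$

*Proof of the upper bounds in Theorem 2.* Put $\rho_1^2=1-d_1/N$, and consider (S12) with $\rho=\rho_1$. By (S14), the values of $s$ with $|b_s-\alpha|\le A/\sqrt N$ form a set of length $O(N^{-1/2})$. By Lemma S3, they contribute at most $o(1/N)$. The other values are controlled by (S15).

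Letting $N\to\infty$ and then $A\to\infty$ shows that the right side of (S12) is at most $o(1/N)$, uniformly in $p$ and $\pi$. By (S13), every $\psi\in\Psi_\alpha$ has a counterpart $\tilde\psi\in\widetilde\Psi_\alpha$ with
$$\mathbb E_\theta\tilde\psi\ge\mathbb E_{\rho_1\theta}\psi-o(1/N), \tag{S17}$$
where the error is uniform in $p$, $\psi$ and $\theta$.

Now let $d>d_1$ and $\rho^2=1-d/N$. After increasing $\psi$ if necessary and applying (T5), we may assume that it has size $\alpha$ and a convex acceptance region. By (T3), $t\mapsto\Phi^{-1}(\mathbb E_{t\theta}\psi)$ is convex, with value $-z_\alpha$ at zero. If $\mathbb E_{\rho\theta}\psi\ge\delta$, it follows that
$$\Phi^{-1}(\mathbb E_{\rho_1\theta}\psi)\ge-z_\delta+(\rho_1/\rho-1)(z_\alpha-z_\delta).$$
Hence $\mathbb E_{\rho_1\theta}\psi\ge\delta+c_{\alpha,\delta,d}/N$. Combined with (S17), this shows that every $d>d_1$ is sufficient. The bound on $\bar d(\alpha)$ is part of Proposition 2(a). $\square$

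*Proof of the lower bound in Theorem 2.* Take $p=1$, $z=z_{\alpha/2}$ and $\psi=1(|Y|>z)$. Its power is $P(\theta)=\bar\Phi(z-\theta)+\bar\Phi(z+\theta)$. Let $\theta_0>0$ solve $P(\theta_0)=\delta$.

Suppose that $d$ is sufficient. Put $\rho^2=1-d/N$ and $\theta=\theta_0/\rho$, and let $\pi$ be uniform on $\{-\theta,\theta\}$. Then $L(y)=e^{-\theta^2/2}\cosh(\theta y)$ and $\int\min(\alpha,b_s)\,ds=P(\theta)$. By (4) and (S6),
$$\int_0^\infty\Delta(B_s)\,ds\le P(\theta)-\delta=\{1+o(1)\}\,\varphi(z)L'(z)\,\frac dN.$$
The last step uses $\theta P'(\theta)=2\varphi(z)L'(z)$.

As $b_s\to\alpha$, we have $\|M_{B_s}\|\to2z\varphi(z)$ and $|ds/db_s|\sim L'(z)/\{2\varphi(z)\}$. Also $\int_{\mathbb R}\mathbb E(\omega Z-|v|)_+\,dv=\omega^2/2$. Apply Lemma S3(a) and let $A\to\infty$ to obtain
$$\int_0^\infty\Delta(B_s)\,ds\ge\{1-o(1)\}\,\frac{L'(z)}{2\varphi(z)}\cdot\frac{z^2\varphi(z)^2}N.$$
Since $L'(z)$ has a positive limit, the two displays give $d\ge z^2/2$. $\square$

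## S6 Proof of Corollary 1

By sufficiency, every member of $\widetilde\Psi_\alpha$ has the power function of a member of $\Psi_\alpha$. Part (a) then follows from Theorem 1(a) and $\rho\,\mathcal U_p(\beta,h)=\mathcal U_p(\beta,\rho h)$.

For each fixed small $\epsilon>0$ and all large $\nu$, Proposition 3 gives
$$\mathcal H(\Psi_\alpha;\beta,\delta)\le\mathcal H(\widetilde\Psi_\alpha;\beta,\delta)\le\mathcal H(\Psi_\alpha;\beta,\delta+\epsilon).$$
Theorem 1 of Qiu et al. (2026) states that
$$\mathcal H^2(\Psi_\alpha;\beta,\delta)=\begin{cases}\{\sqrt2(z_\alpha-z_\delta)+o(1)\}\,p^{\beta-1/2},&\beta<1/2,\\ A_\beta(p)+c_{\alpha,\beta}(\delta)+o(1),&\beta>1/2,\ \beta\ne3/4.\end{cases}$$
Here $A_\beta(p)\asymp\log p$ does not depend on $\delta$, and $c_{\alpha,\beta}$ is continuous. Letting $\nu,p\to\infty$ and then $\epsilon\to0$ proves (b).

For (c), let $\psi$ be their $(L_2,L_\infty,\mathrm{HC})$ test. Its size $\alpha_p$ tends to $\alpha$. By their Theorem 2, it has $\mathrm{MRD}\to1$ and $\mathrm{MAD}=O(\log\log p)$ for the stated $\beta$ and $\delta$.

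Apply Proposition 3 to $\min(1,\alpha/\alpha_p)\psi$. The resulting test $\tilde\psi$ has power at least that of $\psi$ minus $o(1)$, uniformly in $\theta$. Hence $\mathcal H(\tilde\psi;\beta,\delta)\le\mathcal H(\psi;\beta,\delta+\epsilon)$ eventually, for each fixed small $\epsilon>0$. The expansion above completes the proof. $\square$
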